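# When all sequences are predictable: the boundary for the square loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary sequence is $(\alpha,\gamma)$-predictable if some prediction strategy of Kolmogorov complexity at most $\alpha$ suffers a loss exceeding the predictive complexity of the sequence by at most $\gamma$. V'yugin showed that, for the square loss, non-predictable sequences of length $n$ exist when $\gamma\le n/4-\alpha\ln 2-O(\log n)$. We determine how far this bound can be improved. For the square loss, with $a=\alpha/n$ between a positive constant and $1/2$, the least $\gamma\ge0$ for which all sequences of length $n$ are predictable is
$$\max\{0,\ \Gamma(a)\,n-C(a)\,n^{1/3}+o(n^{1/3})\}.$$
The functions $\Gamma$ and $C>0$ are explicit, and $C$ involves the first zero of the Airy function. The proof rests on a combinatorial characterization of non-predictability with logarithmic accuracy, which holds for the bounded symmetric losses in V'yugin's class of mixable losses.

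## 1 Introduction

V'yugin [11] compared the loss of simply described prediction strategies with predictive complexity. He proved that the sequences on which every simple strategy is far from optimal have small *a priori* semimeasure, and that such sequences nevertheless exist. His existence theorem covers a certain range of the complexity bound $\alpha$ and the excess loss $\gamma$. We ask where non-predictable sequences actually cease to exist.

For the log-loss function his range, $\gamma\le n-2\alpha-O(\log n)$, is optimal. A sequence of complexity below $\alpha-O(1)$ can be stored in the strategy. Any other sequence has predictive complexity at least $\alpha-O(\log n)$, and storing a prefix gives loss $n-\alpha+O(\log n)$.

For the square loss we find a different picture. The boundary is a curve, and non-predictable sequences persist up to $\alpha\approx0.464\,n$, whereas the bound of [11] stops at $\alpha\approx0.361\,n$. Moreover, the second term of the boundary has order $n^{1/3}$ rather than $\log n$.

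The reason is that a strategy can divide its description between storing a prefix and approximating the remaining outcomes. To defeat every such division, a sequence must have all its prefixes sufficiently complex. To have small predictive complexity, it must keep them as simple as this allows. The information in its prefixes therefore behaves like a controlled random walk held just above a curved barrier, and the cost of the fluctuations has order $n^{1/3}$.

The subject goes back to Kolmogorov's non-stochastic objects, see Shen [8]. The least loss of a strategy of bounded complexity was studied further by V'yugin [12]. For the log-loss it is essentially the structure function, whose possible shapes were described by Vereshchagin and Vitányi [9]. Sequences of small predictive complexity were counted in [2] and [13], and different predictive complexities were compared through generalized entropies in [3]. Our Proposition 1 uses standard arguments of that kind. To our knowledge, even the linear term of the boundary for the square loss was not known.

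Corrections of order $n^{1/3}$ are known for time-inhomogeneous branching processes and Fisher–KPP equations. See Fang and Zeitouni [1], Nolen, Roquejoffre and Ryzhik [7], Maillard and Zeitouni [5], and Mallein [6]. We take the idea of an Airy profile near a curved barrier from that work. Our recursion also contains a maximization over predictions, which changes the constant, so we prove the estimates directly.

Section 2 recalls the definitions, and Section 3 introduces the combinatorial problem. The main results are stated in Sections 4 and 5 and proved in Section 6. Auxiliary calculations are given in the Appendix.

## 2 Predictive complexity

We write $l(x)$ for the length of a binary sequence $x$, $K$ for prefix complexity, $\log$ for the binary logarithm, and $H$ for the binary entropy function. Levin's *a priori* semimeasure $M$ satisfies $M(x)\ge2^{-K(x)-O(1)}$; see [4].

A prediction $q\in[0,1]$ of an outcome $j\in\{0,1\}$ costs $\lambda(j,q)\ge0$, where $\lambda$ is computable. A *strategy* $S$ maps finite sequences to predictions, and
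$$\mathrm{Loss}_S(x_1\ldots x_n)=\sum_{i=1}^n\lambda(x_i,S(x_1\ldots x_{i-1})).$$
For computable $S$, let $K(S)$ be the least complexity of a program computing $S$ to any requested accuracy.

The loss is *$\eta$-mixable* if for any predictions $q_i$ and nonnegative weights $w_i$ summing to 1 there is a $q$ with $e^{-\eta\lambda(j,q)}\ge\sum_iw_ie^{-\eta\lambda(j,q_i)}$ for $j=0,1$. We put $c_\eta=(\ln2)/\eta$ and assume the following.

- (i) $\lambda(0,0)=\lambda(1,1)=0$.
- (ii) For some rational $b>0$, $\max_j\lambda(j,q)\ge b$ for all $q$.
- (iii) $\lambda$ is $\eta$-mixable for some $\eta>0$.
- (iv) $\lambda$ is bounded, and $\lambda(1,q)=\lambda(0,1-q)$.

Conditions (i)–(iii) are those of [11]. The square loss $(j-q)^2$ satisfies all four, with $b=1/4$ and $\eta=2$.

A *superloss process* is a function $\mathcal L$ that vanishes on the empty sequence and such that for every $x$ some $q$ satisfies $\mathcal L(xj)\ge\mathcal L(x)+\lambda(j,q)$ for $j=0,1$. Among the superloss processes semicomputable from above there is one that is least up to an additive constant [10]. It is the *predictive complexity* $KG$. We use two consequences of this definition.

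- (P1) Some strategy, not necessarily computable, has loss at most $KG(x)$ on every $x$.
- (P2) If superloss processes $\mathcal L_1,\mathcal L_2,\ldots$ are uniformly semicomputable from above, then $KG(x)\le\mathcal L_i(x)+O(\log(i+1))$. This follows by mixing them with weights $1/(i(i+1))$.

Put
$$L_x(\alpha)=\min\{\mathrm{Loss}_S(x):K(S)\le\alpha\}.$$
The sequence $x$ is *$(\alpha,\gamma)$-predictable* if $L_x(\alpha)\le KG(x)+\gamma$. Let $D^n_{\alpha,\gamma}$ consist of the sequences of length $n$ that are not $(\alpha,\gamma)$-predictable. The boundary we study is
$$\gamma_n(\alpha)=\min\{\gamma\ge0:D^n_{\alpha,\gamma}=\emptyset\}.$$
Theorems 1 and 2 of [11] give, under (i)–(iii),
$$\gamma_n(\alpha)\ge bn-2c_\eta\alpha-O(\log n),\tag{1}$$
$$M(D^n_{\alpha,\gamma})=\sum_{x\in D^n_{\alpha,\gamma}}M(x)\le2^{-\alpha+O(\log n)}\qquad(1\le\gamma\le n).\tag{2}$$

## 3 Spread sets

The generalized entropy of the loss is
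$$G(p)=\min_q\{p\lambda(1,q)+(1-p)\lambda(0,q)\}.$$
It is Lipschitz, symmetric about $1/2$, zero at the endpoints and positive between them. Let $g$ be the greatest convex function on $[0,1]$ with $g(H(p))\le G(p)$ for all $p$. Every $h\in[0,1]$ has a representation
$$h=tH(p_1)+(1-t)H(p_2),\qquad g(h)=tG(p_1)+(1-t)G(p_2),\qquad0\le t\le1.\tag{3}$$
The function $g$ is computable and strictly increasing, with $g(0)=0$ and $g(1)=G(1/2)$. Let $f$ be its inverse, extended by the value 1 to $[g(1),\infty)$. For integers $B\ge0$ and $m\ge1$ define
$$R_B(m)=m\bigl(1-f(B/m)\bigr),\qquad R_B(0)=0.$$
This is the number of bits of advice needed to guarantee loss $B$ on $m$ arbitrary outcomes, in the following sense.

**Proposition 1.** *Assume (i)–(iv).*

- *(a) The function $g$ is $c_\eta$-Lipschitz.*
- *(b) Any strategy has loss less than $B$ on at most $2^{m-R_B(m)}$ sequences of length $m$.*
- *(c) For every $z$ of length $m$ there is a strategy $S$ with $K(S)\le R_B(m)+O(\log(m+2))$ and $\mathrm{Loss}_S(z)\le B+O(1)$. If $B=0$, the loss can be made zero.*

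The proof is in Section A.1.

Fix integers $W_B(m)$, computable from $B$ and $m$, with $|W_B(m)-2^{R_B(m)}|<1$. Then
$$2^{R_B(m)-1}\le W_B(m)\le2^{R_B(m)+1},$$
and $W_B(m)=1$ when $R_B(m)=0$.

Call $A\subseteq\{0,1\}^n$ *$B$-spread* if, for each $0\le m\le n$, every sequence of length $n-m$ has at most $W_B(m)$ extensions in $A$. Let $F_B(n,\ell)$ be the largest size of a $B$-spread set on all of whose elements a single strategy has loss at most $\ell$. This strategy need not be computable.

Subsets of spread sets are spread. Splitting according to the first outcome therefore gives
$$F_B(m,\ell)=\min\Bigl\{W_B(m),\ \max_q\sum_{j=0,1}F_B(m-1,\ell-\lambda(j,q))\Bigr\}.\tag{4}$$
The initial value $F_B(0,\ell)$ is 1 for $\ell\ge0$ and 0 otherwise. For every $m$, the function $F_B(m,\ell)$ is nondecreasing in $\ell$ and is positive exactly when $\ell\ge0$.

## 4 Spread sets and non-predictable sequences

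Our first theorem says that $\log F_B(n,\ell)$ is the description length needed to reach loss $B$ on each sequence of predictive complexity below $\ell$, up to logarithmic changes of the parameters.

**Theorem 1.** *For any loss function satisfying (i)–(iv) there is a constant $c$ such that the following hold for all $n\ge2$ and all integers $0\le\alpha,B,\ell\le n^2$.*

- *(a) If $F_B(n,\ell)\le2^\alpha$, then every $x$ of length $n$ with $KG(x)<\ell$ satisfies $L_x(\alpha+c\log n)\le B+c$. If also $B=0$, then $L_x(\alpha+c\log n)=0$.*
- *(b) If $F_B(n,\ell)>2^{\alpha+1}$, then some $x$ of length $n$ satisfies*
$$L_x(\alpha)\ge B-c\log n,\qquad KG(x)\le\ell+c\log n,\qquad K(x)\le\alpha+c\log n.$$

## 5 The boundary for the square loss

For the square loss, $G(p)=p(1-p)$ and $c_\eta=(\ln2)/2$. If $t=p(1-p)$, then
$$H(p)=1-\frac1{\ln2}\sum_{k\ge1}\frac{(1-4t)^k}{2k(2k-1)}.\tag{5}$$
The right side is increasing and strictly concave in $t\in[0,1/4]$. Hence it equals $f(t)$, and $g(H(p))=p(1-p)$.

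For $\tau\ge4$ put $\rho(\tau)=\tau(1-f(1/\tau))$, so that $R_B(m)=B\rho(m/B)$ when $m\ge4B>0$. By (5), $\rho$ is smooth on $[4,\infty)$, including the endpoint, and
$$\rho'(4)=\frac1{2\ln2},\qquad\rho''(\tau)=-\frac{f''(1/\tau)}{\tau^3}>0,\qquad\rho'(\tau)=1-f(1/\tau)+\frac{f'(1/\tau)}\tau<1.$$
We may therefore define a smooth function $p=p(\tau)\in(0,1/2)$ by $H(p)=\rho'(\tau)$. Define further functions of $\tau$ by
$$v=p(1-p),\quad d=1-2p,\quad\kappa=\frac1d\ln\frac{1-p}p,\quad\theta=1-2\kappa v,\quad\sigma=\frac{\theta vd^2}2.$$
Since $\kappa=2(1+d^2/3+d^4/5+\cdots)$ and $4v=1-d^2$, we have $\kappa>2$, $\kappa'<0$ and $0<\theta<1$.

Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Put
$$I_0(T)=\int_4^Tv\,d\tau,\qquad I_1(T)=\zeta\int_4^T\frac{\sigma^{1/3}|\kappa'|^{2/3}}\kappa\,d\tau.$$
For $0<a<1$ let $T_a=1/g(1-a)$, and define
$$\Gamma(a)=\frac{1-I_0(T_a)}{T_a},\qquad C(a)=\frac{I_1(T_a)}{T_a^{1/3}}>0,\qquad\Gamma_n(a)=\Gamma(a)\,n-C(a)\,n^{1/3}.$$

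**Theorem 2.** *Consider the square loss and fix $0<a_0<1/2$. As $n\to\infty$, uniformly over integers $\alpha$ with $a_0\le a=\alpha/n\le1/2$,*
$$\gamma_n(\alpha)=\max\{0,\ \Gamma(a)\,n-C(a)\,n^{1/3}+o(n^{1/3})\}.$$

Since $I_0$ increases from 0 to infinity, $\Gamma$ has a unique zero $a_*$. Lemma 2 in Section A.3 shows that $a_*<1/2$ and $\Gamma'(a_*)<0$. In particular, $\gamma_n(\alpha)=0$ for all $\alpha\ge n/2$ when $n$ is large.

The following table compares Theorem 2 with (1). Its entries are rounded and are not used in the proofs.

| $a$ | 0.150 | 0.256 | 0.336 | 0.399 | $a_*\approx0.464$ |
|---|---|---|---|---|---|
| $\Gamma(a)$ | 0.166 | 0.109 | 0.066 | 0.033 | 0 |
| $1/4-a\ln2$, from (1) | 0.146 | 0.073 | 0.017 | negative | negative |

**Corollary 1.** *For the square loss, the least $\alpha$ for which all sequences of length $n$ are $(\alpha,0)$-predictable is*
$$a_*n-\frac{C(a_*)}{|\Gamma'(a_*)|}\,n^{1/3}+o(n^{1/3}).$$

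The next corollary shows that the exponent $-\alpha$ in (2) cannot be improved by increasing $\gamma$, until $\gamma$ is within $o(n^{1/3})$ of the point where the set becomes empty. We do not address the logarithmic terms in that exponent.

**Corollary 2.** *Under the assumptions of Theorem 2, for each $\varepsilon>0$ and all sufficiently large $n$,*
$$M(D^n_{\alpha,\gamma})=\begin{cases}2^{-\alpha+O(\log n)}&\text{if }1\le\gamma\le\Gamma_n(a)-\varepsilon n^{1/3},\\[2pt]0&\text{if }\gamma\ge\max\{0,\Gamma_n(a)+\varepsilon n^{1/3}\}.\end{cases}$$

Theorem 2 follows from Theorem 1 and an asymptotic solution of (4). Put
$$\Lambda_B(m)=B\,I_0(m/B)+B^{1/3}I_1(m/B).$$

**Proposition 2.** *For the square loss and each $T>4$ there is a function $\omega=\omega(B)\ge0$ with $\omega=o(B^{1/3})$ such that, for large $B$ and all integers $4B\le m\le TB$,*
$$\log F_B(m,\ell)\le R_B(m)+\frac{\ell-\Lambda_B(m)}{c_\eta}+\omega\quad\text{for all real }\ell,\tag{6}$$
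$$\log F_B(m,\Lambda_B(m)+\omega)\ge R_B(m)-\omega.\tag{7}$$

## 6 Proofs

### 6.1 Proof of Theorem 1

**Part (a).** Enumerate without repetition the sequences of length $n$ with $KG(x)<\ell$. Keep a sequence if adding it leaves the set of kept sequences $B$-spread. By (P1), the final set $A$ has at most $F_B(n,\ell)\le2^\alpha$ elements.

Suppose that $x$ is rejected. Then for some $m$ its prefix $y$ of length $n-m$ has $W_B(m)$ extensions in $A$. There are at most $2^\alpha/W_B(m)$ such sequences of that length, and they can be enumerated from $n,B,\ell,m$. Hence
$$K(y)\le\alpha-R_B(m)+O(\log n).$$
If $x$ is kept, the same bound holds with $y=x$ and $m=0$.

Use the bits of $y$ as the first $n-m$ predictions, at zero loss. Then follow the strategy given by Proposition 1(c) for the last $m$ bits of $x$. The combined strategy has complexity at most $\alpha+O(\log n)$ and the required loss.

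**Part (b).** We map a spread set into the binary tree in depth-first order. At each vertex we decide whether to interchange the two children, so as to avoid the strategies discovered so far. By symmetry, these interchanges do not change the cost of predicting the set.

Put $B'=B-\lceil c_\eta\log(8n)\rceil$. If $B'\le0$, take $x=0^n$. Assume now that $B'>0$.

Run in parallel all descriptions of length at most $\alpha$. Treat each output as a program for a strategy, and try to compute its predictions on all sequences of length less than $n$. Use rational approximations in $[0,1]$, accurate enough to change the total loss by at most 1. Whenever a complete table $P$ is obtained, *list* the set
$$\{x\in\{0,1\}^n:\mathrm{Loss}_P(x)<B'\}.$$
To make the listing effective, we use instead a decidable subset of this set that contains every $x$ with $\mathrm{Loss}_P(x)<B'-1$. At most $2^\alpha$ sets are listed, and any $x$ outside all of them has $L_x(\alpha)\ge B'-2$.

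If $R_B(m)>0$, then Proposition 1(a) gives $R_{B'}(m)\ge R_B(m)+\log(8n)$. Losses are nonnegative, so Proposition 1(b) applies to the last $m$ steps. Thus a listed set contains a fraction at most
$$2^{-R_B(m)}/(8n)\tag{8}$$
of the extensions of any sequence of length $n-m$.

By exhaustive search find a $B$-spread set $A$ of size $2^{\alpha+1}+1$ and a rational table $Q$ with loss less than $\ell+1$ on $A$. They exist by the hypothesis and the continuity of $\lambda$. Let $\nu(y)$ be the number of extensions of $y$ in $A$.

We maintain a union $U$ of listed sets, initially empty. Let $\mu(z)$ be the current fraction of the length-$n$ extensions of $z$ that lie in $U$. For $l(y)=l(z)$, the procedure $\mathrm{Visit}(y,z)$ acts as follows.

- If $\nu(y)=0$, it returns at once. In the remaining cases $\nu(y)>0$.
- If $l(y)=n$ and $z\in U$, it returns, and we call the leaf $z$ *wasted*.
- If $l(y)=n$ and $z\notin U$, it waits until some listed set contains $z$. It adds this one set to $U$ and returns.
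- If $l(y)<n$, it chooses a bit $i$, with complement $\bar i$, such that
$$\nu(y0)\mu(zi)+\nu(y1)\mu(z\bar i)\le\nu(y)\mu(z).\tag{9}$$
This is possible because the average of the left side over $i$ equals the right side. It assigns to $z$ the prediction $Q(y)$ if $i=0$, and $1-Q(y)$ if $i=1$. It then calls $\mathrm{Visit}(y0,zi)$, followed by $\mathrm{Visit}(y1,z\bar i)$.

We claim that a call with $l(y)=n-m$, if it returns, wastes at most
$$\nu(y)\Bigl(\mu(z)+\frac m{2n}\Bigr)\tag{10}$$
leaves, where $\mu(z)$ is evaluated at the start of the call.

For $m=0$ this is immediate. Let $m>0$. If $\nu(y0)$ or $\nu(y1)$ is zero, then (10) follows from (9) and induction. Otherwise $W_B(m)\ge2$, so $R_B(m)>0$. The first subcall adds at most $\nu(y0)\le2^{R_B(m)+1}$ sets to $U$. Each raises $\mu(z\bar i)$ by at most twice (8), so the total increase is at most $1/(2n)$. Again (9) and induction give (10).

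Start the procedure with $y$ and $z$ empty. If it returned, then by (10) at least $|A|/2>2^\alpha$ leaves would not be wasted. Each of them would add a different listed set to $U$, which is impossible. So the procedure waits forever at some leaf $x$, and this $x$ belongs to no listed set. Therefore $L_x(\alpha)\ge B'-2$.

The sequence $x$ is determined by $(n,B,B',\ell,\alpha)$ and its position among the visited leaves. Hence $K(x)\le\alpha+O(\log n)$.

Finally, fix a rational upper bound $\bar\lambda$ on the loss function. Each vertex $z$ is assigned a prediction at most once. Define a process $\mathcal L$ by charging, at each step, the loss of the prediction assigned to the current vertex, or $\bar\lambda$ if none is ever assigned. This is a superloss process. It is semicomputable from above uniformly in the parameters, including those for which the search for $A$ never ends.

By symmetry, $\mathcal L(x)=\mathrm{Loss}_Q(y)<\ell+1$, where $y\in A$ is the leaf paired with $x$. Now (P2) gives $KG(x)\le\ell+O(\log n)$. $\square$

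### 6.2 Proof of Proposition 2

We construct a supersolution and a subsolution of (4). In this section $y$ and $z$ are real variables, $\tau\in[4,T]$, and $N=B^{1/3}$.

We use these standard properties of the Airy function. It satisfies $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$, and its zero $-\zeta$ is simple. On $(-\zeta,\infty)$ it takes values in $(0,1)$ and has a single critical point, which is a maximum at a negative argument. At $+\infty$ it decays faster than every power, as do its derivatives.

Given a smooth function $r(\tau)$ and an initial value $\ell_{4B}$, define
$$\ell_m=\ell_{m-1}+v(m/B)+r(m/B)N^{-2}\qquad(m>4B).$$
Given also a smooth function $u(\tau,z)$, put
$$\Phi(m,\ell)=2^{R_B(m)}e^{-\kappa(\tau)Nz}u(\tau,z),\qquad\tau=\frac mB,\quad z=\frac{\ell_m-\ell}N.$$
Write
$$\xi_j(q)=(j-q)^2-v,\qquad w_j(q)=2^{-H(p)}e^{-\kappa\xi_j(q)}.$$

Passing from $(m,\ell)$ to $(m-1,\ell-\lambda(j,q))$ decreases $\tau$ by $N^{-3}$ and replaces $z$ by $z+\xi_j(q)/N-r/N^3$. It decreases $R_B$ by $H(p)+O(N^{-3})$ and increases $\kappa$ by $|\kappa'|N^{-3}+O(N^{-6})$. So, where $u$ has bounded derivatives,
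$$\begin{aligned}\frac{\Phi(m-1,\ell-\lambda(j,q))}{2^{R_B(m)}e^{-\kappa Nz}}={}&\exp\Bigl\{\frac{\kappa r-|\kappa'|z}{N^2}+O\Bigl(\frac{1+|z|}{N^3}\Bigr)\Bigr\}\\&\times w_j(q)\bigl[u(\tau,z+\xi_j(q)/N)+O(N^{-3})\bigr].\end{aligned}\tag{11}$$

Define
$$\Psi(q)=\sum_jw_j(q)\,u(\tau,z+\xi_j(q)/N),\qquad\mathcal A_ku=\tfrac12vd^2u_{zz}+2\kappa vdk\,u_z-\kappa\theta k^2u.$$
The following lemma is proved in Section A.2.

**Lemma 1.** *Suppose that $u$ and its derivatives up to order three are bounded within a fixed distance of the points considered. The following hold uniformly over these points.*

- *(a) For bounded $k$, $\ \Psi(p+k/N)=u+N^{-2}\mathcal A_ku+O(N^{-3})$.*
- *(b) For smooth $V>0$, $\ \mathcal A_k(V^\theta)=V^\theta\bigl[\sigma V_{zz}/V-\kappa\theta(k-vdV_z/V)^2\bigr]$.*
- *(c) If $u$ is bounded below by a positive constant, then $\Psi$ attains its maximum on $[0,1]$ at a point $p+O(1/N)$.*

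Put $s=(|\kappa'|/\sigma)^{1/3}$ and fix $0<\delta<1$. The constants below may depend on $T$ and $\delta$, except that those in $O(\delta N)$ depend only on $T$.

**The upper bound.** Choose $0<\epsilon<1$ with $\zeta\epsilon\le\frac\delta2\min_{[-\zeta+\delta,0]}\mathrm{Ai}$. Set
$$y=sz-\zeta+\delta,\quad V=\mathrm{Ai}(y)+\epsilon,\quad u=V^\theta,\quad r=\frac{\sigma s^2(\zeta-2\delta)}\kappa,\quad\ell_{4B}=0.$$
In the region $y\ge-\zeta$ we have $u\ge\epsilon$, and $u$ and its derivatives up to order three are bounded. For $z\ge0$, Lemma 1 and (11) give
$$\ln\frac{\max_q\sum_j\Phi(m-1,\ell-\lambda(j,q))}{\Phi(m,\ell)}\le\frac{\sigma V_{zz}/V+\kappa r-|\kappa'|z}{N^2}+O\Bigl(\frac{1+z}{N^3}\Bigr).\tag{12}$$
By the Airy equation, the numerator of the main term equals
$$-\sigma s^2(\delta+\epsilon y/V).$$
The bracket is at least $\delta/2$ for $-\zeta+\delta\le y\le0$, and at least $\delta+\epsilon y/2$ for $y\ge0$. So the numerator is at most $-c(1+z)$ for some $c>0$. For large $B$, the right side of (12) is therefore negative for all $z\ge0$.

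We prove by induction on $m\ge4B$ that
$$F_B(m,\ell)\le\frac2\epsilon\,\Phi(m,\ell)\qquad\text{for }\ell\le\ell_m+1.$$
If $\ell_m\le\ell\le\ell_m+1$, the right side is at least $2^{R_B(m)+1}\ge W_B(m)$. Let $\ell<\ell_m$. If $m=4B$, the left side is zero. If $m>4B$, then $\ell-\lambda(j,q)\le\ell_{m-1}+1$, so the induction hypothesis, (4) and (12) give the claim.

Since $\kappa>2$ and $u$ is bounded, it follows that
$$\log F_B(m,\ell)\le R_B(m)+(\ell-\ell_m)/c_\eta+O(1)$$
for $\ell\le\ell_m$. For $\ell>\ell_m$ the same bound follows from $F_B(m,\ell)\le W_B(m)$. Comparing sums with integrals gives $\ell_m=\Lambda_B(m)+O(\delta N)+O(1)$. This proves (6) with error $O(\delta N)+O(1)$.

**The lower bound.** For $y>-\zeta$ put
$$\chi=y+(1-\theta)\bigl(\mathrm{Ai}'(y)/\mathrm{Ai}(y)\bigr)^2.$$
Always $\chi\ge-\zeta$. There is a $y_0\in(-\zeta,0)$ such that, for all $\tau\in[4,T]$, we have $\chi>0$ outside $[y_0,0]$.

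Choose a new $\epsilon\in(0,\mathrm{Ai}(-\zeta+\delta))$ so small that $\delta(\mathrm{Ai}(y)^\theta-\epsilon^\theta)>\zeta\epsilon^\theta$ for all $y\in[y_0,0]$ and $\tau\in[4,T]$. Let $J$ be the compact interval $\{y>-\zeta:\mathrm{Ai}(y)\ge\epsilon\}$. By compactness there is a $c>0$ such that
$$\delta(\mathrm{Ai}(y)^\theta-\epsilon^\theta)+\epsilon^\theta\chi\ge c\qquad\text{on }[4,T]\times J.\tag{13}$$

To start the induction we need a narrow profile at $\tau=4$. Choose a smooth function $\tilde s\ge s$ with
$$\delta\tilde s(4)\ge\zeta+\max J,\qquad\int_4^T\frac{\sigma(\tilde s^2-s^2)}\kappa\,d\tau\le\delta.$$
It suffices to add to $s$ a bump of fixed height and sufficiently small width at 4. Now set
$$y=\tilde sz-\zeta,\quad V=\mathrm{Ai}(y),\quad u=V^\theta-\epsilon^\theta,\quad r=\frac{\sigma\tilde s^2(\zeta+\delta)}\kappa,\quad\ell_{4B}=\delta N.$$
The corresponding $\Phi$ is defined for $y>-\zeta$ and is negative when $y\notin J$.

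For $y\in J$, the value $z$ is positive and bounded, and $k=vdV_z/V$ is bounded. By Lemma 1(b) and the identity $\kappa\theta v^2d^2=\sigma(1-\theta)$,
$$\mathcal A_ku=\sigma\tilde s^2yV^\theta+\kappa\theta k^2\epsilon^\theta=\sigma\tilde s^2(yu+\epsilon^\theta\chi).$$
Since $|\kappa'|\le\sigma\tilde s^3$, we also have $\kappa r-|\kappa'|z\ge\sigma\tilde s^2(\delta-y)$. As $u\ge0$ on $J$,
$$\mathcal A_ku+(\kappa r-|\kappa'|z)u\ge\sigma\tilde s^2(\delta u+\epsilon^\theta\chi).$$
By (13), this is bounded below by a positive constant. Hence (11) and Lemma 1(a) give, for large $B$ and $y\in J$,
$$\sum_j\Phi\bigl(m-1,\ell-\lambda(j,p+k/N)\bigr)\ge\Phi(m,\ell).\tag{14}$$

We prove by induction that $F_B(m,\ell)\ge\Phi(m,\ell)/2$ whenever $y>-\zeta$. Only $y\in J$ needs consideration, and there $\Phi/2\le2^{R_B(m)-1}\le W_B(m)$. If $m=4B$, then $z\le\delta$, so $\ell\ge0$ and $F_B(m,\ell)\ge1\ge\Phi/2$. If $m>4B$, the two values of $y$ on the left of (14) are within $O(1/N)$ of $J$, and so exceed $-\zeta$. The induction hypothesis, (4) and (14) give the claim.

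Take $y=-\zeta+\delta$, so that $z=\delta/\tilde s\le\delta/s$ and $u$ is bounded below by a positive constant. By monotonicity in $\ell$,
$$\log F_B(m,\ell_m)\ge R_B(m)-O(\delta N)-O(1).$$
Again $\ell_m=\Lambda_B(m)+O(\delta N)+O(1)$. This proves (7) with error $O(\delta N)+O(1)$.

Letting $\delta$ tend to zero sufficiently slowly as $B\to\infty$ completes the proof. $\square$

### 6.3 Proof of Theorem 2 and its corollaries

Write $a_B=R_B(n)/n$. If $0<B<n/4$, then $B=ng(1-a_B)$ and
$$B-\Lambda_B(n)=\Gamma_n(a_B).\tag{15}$$
We apply Proposition 2 with $T=T_{0.6}$. We may use one error bound $\omega=o(n^{1/3})$ for all $B\in[n/T,n/4]$.

**The lower bound.** Take
$$B=\Bigl\lfloor n\,g\Bigl(1-a-\frac{\omega+2}n\Bigr)\Bigr\rfloor,\qquad\ell=\lceil\Lambda_B(n)+\omega\rceil.$$
Then $R_B(n)\ge\alpha+\omega+2$ and $a_B=a+o(n^{-2/3})$. By (7), $F_B(n,\ell)\ge2^{\alpha+2}$. Theorem 1(b) and (15) give a sequence $x$ of length $n$ with
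$$L_x(\alpha)-KG(x)\ge\Gamma_n(a)-o(n^{1/3}),\qquad K(x)\le\alpha+O(\log n).\tag{16}$$

**The upper bound.** Fix $\varepsilon>0$ and put $\gamma=\max\{0,\Gamma_n(a)+\varepsilon n^{1/3}\}$. Suppose that $L_x(\alpha)>KG(x)+\gamma$ for some $x$ of length $n$. With $c$ from Theorem 1, put
$$\ell=\lfloor KG(x)\rfloor+1,\qquad B=\max\{0,\lfloor KG(x)+\gamma-c\rfloor\}.$$
Both numbers are $O(n)$, and $B-\ell\ge\gamma-O(1)$. If $B>0$ then $L_x(\alpha)>B+c$, and if $B=0$ then $L_x(\alpha)>0$. So Theorem 1(a), applied with $\lfloor\alpha-c\log n\rfloor$ in place of $\alpha$, gives
$$\log F_B(n,\ell)\ge\alpha-O(\log n).\tag{17}$$
Since $F_B(n,\ell)\le W_B(n)$, we get $a_B\ge a-O((\log n)/n)$. By Proposition 1(b), $\log F_B(n,\ell)\le nf((\ell+1)/n)$, so also $\ell\ge ng(a)-O(\log n)$.

First suppose that $a_B\le0.6$. Then (6), (15) and (17) give
$$\gamma\le\Gamma_n(a_B)+c_\eta n(a_B-a)+o(n^{1/3}).$$
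By Lemma 2, for large $n$ the function $t\mapsto\Gamma_n(t)+c_\eta nt$ is decreasing on $[a_0/2,0.6]$. Its derivative there is $O(n)$. Hence $\gamma\le\Gamma_n(a)+o(n^{1/3})$, which contradicts the choice of $\gamma$.

Now suppose that $a_B>0.6$. Then $B<ng(0.4)$, and so
$$\max\{0,\Gamma(a)\}+g(a)\le g(0.4)+o(1).$$
For $a\ge0.45$ this is impossible, because $g$ is strictly increasing. For $a\le0.45$, Lemma 2 and convexity show that the left side is at least
$$g(1-a)+g(a)-a/4\ge2g(1/2)-0.1125.$$
Since $H(0.11)<1/2$, we have $g(1/2)>0.0979$, so this exceeds $0.083$. Since $H(0.08)>0.4$, we have $g(0.4)<0.0736$. This is again a contradiction for large $n$.

Thus $\gamma_n(\alpha)\le\gamma$ for large $n$. All the estimates are uniform in $a\in[a_0,1/2]$, and together with (16) they prove Theorem 2.

Corollary 1 follows by expanding $\Gamma$ at its simple zero $a_*\in(0,1/2)$ and using that $\gamma_n$ is nonincreasing. In the first case of Corollary 2, the sequence (16) belongs to $D^n_{\alpha,\gamma}$ and has $M(x)\ge2^{-\alpha-O(\log n)}$, while (2) gives the matching upper bound. The second case is the upper bound just proved. $\square$

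## A Appendix

### A.1 Proof of Proposition 1

(a) Fix $q$ and put $Z=\sum_je^{-\eta\lambda(j,q)}$. Mix $q$ and $1-q$ with equal weights. By (iii) and (iv), this gives a prediction whose two losses are at most $-\eta^{-1}\ln(Z/2)$. Hence $\ln Z\le\ln2-\eta G(1/2)$. Gibbs' inequality gives
$$\eta\bigl(p\lambda(1,q)+(1-p)\lambda(0,q)\bigr)\ge H(p)\ln2-\ln Z.$$
Therefore $G(p)\ge G(1/2)-c_\eta(1-H(p))$, and so
$$g(h)\ge g(1)-c_\eta(1-h).\tag{18}$$
An increasing convex function satisfying (18) is $c_\eta$-Lipschitz.

(b) Let $m\ge1$, and suppose that the set $E$ of sequences with loss less than $B$ is nonempty. Draw a sequence uniformly from $E$, and let $p_i$ be the conditional probability that its $i$th bit is 1 given the preceding bits. By Jensen's inequality and the chain rule for entropy,
$$B>\sum_i\mathbf E\,G(p_i)\ge\sum_i\mathbf E\,g(H(p_i))\ge m\,g\Bigl(\frac{\log|E|}m\Bigr).$$
Thus $\log|E|\le mf(B/m)=m-R_B(m)$. The case $m=0$ is trivial.

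(c) If $B=0$ or $m=0$, store $z$ in the strategy. Otherwise apply (3) to $h=f(B/m)$. Choose block lengths $m_1+m_2=m$ with $|m_1-tm|\le1$, and integers $0\le k_i\le m_i$ with $|k_i-p_im_i|\le1$. Let $E$ consist of the sequences with exactly $k_i$ ones in block $i$. Then $\log|E|\ge mh-O(\log(m+2))$.

From the numbers $m_i,k_i$ we can compute a rational prediction for each block so that the total loss on every element of $E$ is at most $mg(h)+O(1)\le B+O(1)$.

We now use the usual random covering argument. Take $\lceil m2^m/|E|\rceil$ independent random translates of $E$ modulo 2. They fail to cover $\{0,1\}^m$ with probability at most $2^me^{-m}<1$. So a cover of this size exists, and one can be found from the numbers $m_i,k_i$ by search.

Specify a translate containing $z$, using $m-mh+O(\log(m+2))$ bits. At each position complemented by the translation, replace the prediction $q$ by $1-q$. By symmetry the loss bound is preserved. $\square$

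### A.2 Proof of Lemma 1

(a) Let $j$ equal 1 with probability $p$, and put $X=j-p$. Then $\mathbf EX=0$ and $\mathbf EX^2=v$. Direct calculation gives $w_1(p)=p$, $w_0(p)=1-p$, and
$$\xi_j(p+k/N)=dX-2kX/N+k^2/N^2.$$
Consequently
$$\Psi(p+k/N)=\mathbf E\Bigl[e^{2\kappa kX/N-\kappa k^2/N^2}\,u\Bigl(\tau,\ z+\frac{dX}N-\frac{2kX}{N^2}+\frac{k^2}{N^3}\Bigr)\Bigr].$$
In the Taylor expansion the coefficient of $N^{-1}$ vanishes. The coefficient of $N^{-2}$ is
$$(2\kappa^2v-\kappa)k^2u+2\kappa vdk\,u_z+\tfrac12vd^2u_{zz}=\mathcal A_ku.$$

(b) For $u=V^\theta$ we have $u_z/u=\theta V_z/V$ and $u_{zz}/u=\theta V_{zz}/V-\theta(1-\theta)(V_z/V)^2$. Substitute these into $\mathcal A_ku$, use $1-\theta=2\kappa v$, and complete the square.

(c) Since $\Psi(q)=\Psi(1-q)$, it suffices to consider $q\le1/2$. Put $Y(q)=w_0(q)+w_1(q)$. On $(0,1/2)$, the derivative $Y'(q)$ has the sign of
$$\frac1{1-2q}\ln\frac{1-q}q-\kappa.$$
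This expression is strictly decreasing in $q$ and vanishes at $p$. So $p$ is the unique maximum point of $Y$ on $[0,1/2]$. Moreover $Y(p)=1$ and $Y''(p)=-2\kappa\theta<0$. By compactness, $Y(q)\le1-c(q-p)^2$ for some $c>0$, uniformly in $\tau\in[4,T]$.

The derivative of $\Psi(q)-u(\tau,z)Y(q)$ with respect to $q$ is $O(1/N)$. Therefore
$$\Psi(q)-\Psi(p)\le-c\,u\,(q-p)^2+O(|q-p|/N).$$
The right side is negative unless $|q-p|=O(1/N)$. $\square$

### A.3 Properties of the function $\Gamma$

**Lemma 2.** *For $0<a<1$,*
$$g(1-a)-a/4\le\Gamma(a)<g(1-a)-g(a).$$
*For $0<a\le0.6$, $\ \Gamma'(a)<-c_\eta$.*

*Proof.* Let $T=T_a$. Then $a=\rho(T)/T$ and $\Gamma(a)=g(1-a)-I_0(T)/T$. By convexity, $v=g(\rho')\le\rho'/4$, so $I_0(T)/T\le a/4$. Extend $\rho'$ by zero to $[0,4)$. Since $g$ is strictly convex, Jensen's inequality on $[0,T]$ gives $I_0(T)/T>g(a)$. This proves the first assertion.

Next, with $v$ and $\rho'$ evaluated at $T$,
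$$\frac{da}{dT}=\frac{\rho'-a}T>0,\qquad\frac{d\Gamma}{dT}=-\frac{v+\Gamma}T.$$
Thus $-\Gamma'(a)=(v+\Gamma)/(\rho'-a)$. By the first assertion and (18),
$$v+\Gamma\ge g(\rho')+g(1-a)-\frac a4\ge c_\eta(\rho'-a)+\Bigl(\frac12-c_\eta-\frac a4\Bigr).$$
The last bracket is positive for $a\le0.6$, because $c_\eta=(\ln2)/2<0.35$. $\square$
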